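# Asymptotic normality of marginal posterior distributions in linear models of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

We prove Bernstein–von Mises theorems for linear regression with $n$ observations and $p$ coefficients, with no condition on the ratio $p/n<1$. The error density need only be positive, with finite variance and finite Fisher information. If the regressors of interest have an independent random component, as in a randomized experiment, the posterior of their coefficients is asymptotically normal in $L^1$ as soon as $n-p\to\infty$, whatever the other regressors are. For every non-random design with $p\to\infty$, the same holds for all but an exponentially small fraction of linear functionals. The variance is in general not the inverse Fisher information, but credible sets have the correct coverage. The proofs use translation invariance in place of the convexity or perturbation arguments usual in this range of dimensions.

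*Keywords:* Bernstein–von Mises theorem; linear model; nuisance parameters; Pitman estimator; proportional asymptotics

## 1. Introduction

Suppose that we observe

$$y=X\beta+\epsilon, \tag{1.1}$$

where $X$ is an $n\times p$ matrix and $\epsilon_1,\dots,\epsilon_n$ are independent with density $f$. Ghosal (1999) proved that the posterior of $\beta$ is asymptotically normal in $L^1$, under conditions which for balanced designs amount to $(p^4\log p)/n\to0$. He suggested that less should be needed for a linear functional of $\beta$, especially in a metric weaker than $L^1$. We ask how many nuisance coefficients such a marginal approximation can tolerate.

Later general theorems still require $p$ to be much smaller than $n$. Panov and Spokoiny (2015) treat marginal posteriors when $p^3/n$ is small, and Katsevich (2023) reaches $p^2/n\to0$ for full posteriors in generalized linear models. Bontemps (2011) goes further for normal errors, where the likelihood is exactly Gaussian.

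When $p$ is proportional to $n$, the fitted values are inconsistent and maximum likelihood is inefficient (Bean *et al.* 2013). Lei *et al.* (2018) prove coordinatewise normality of $M$-estimators in this regime, for smooth strongly convex losses and light-tailed errors. Barbier *et al.* (2019) compute Bayes risks for designs with i.i.d. entries and parameters drawn from the prior. The closest result to ours is that of Sáenz and Sur (2026). They find weak limits of posterior marginals in generalized linear models, assuming an i.i.d. Gaussian design, a concave log-likelihood and a strongly log-concave prior.

We show that in model (1.1) none of this structure is needed for normality, and that the $L^1$ metric can be kept. Theorem 2.1 concerns finitely many coefficients whose regressors have an independent random component. The remaining columns of $X$ are arbitrary, $f$ may be skewed and multimodal, and the only growth condition is

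$$n-p\to\infty .$$

Even $p/n\to1$ is allowed. The density may also be unknown and given a nonparametric prior, in which case the conclusion holds on average over that prior. Theorem 2.2 needs no randomness in the design: for every $X$ with many columns, almost every linear functional has a nearly normal posterior. Both theorems use the flat prior on $\beta$, and Theorem 2.3 extends the first to proper priors. We obtain no rates. Unlike Sáenz and Sur, we also do not obtain a deterministic limit for the variance, which for arbitrary designs need not exist.

The main difficulty is that a posterior which is not log-concave might split into distant clusters, making its marginals mixtures. In statistical physics this is usually excluded by adding side information and averaging over its strength (Montanari 2008; Coja-Oghlan *et al.* 2018; Barbier and Panchenko 2022). That device changes the posterior, so it does not directly give a Bernstein–von Mises theorem.

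Our argument is related, but leaves the posterior unchanged. Add to the errors an independent vector $d$, too small to alter their law. The old residuals can be recovered from the new ones and $d$, so learning $d$ cannot improve the prediction of a stable function of the errors. If there were distant clusters, however, $d$ would help to distinguish them. Lemmas 2.2–2.4 make this precise.

The other ingredients are known. We use Pitman's (1939) description of the flat-prior posterior, and we treat a marginal likelihood ratio as a conditional expectation, as do Le Cam and Yang (1988). We also use the normality of typical projections (Sudakov 1978; Diaconis and Freedman 1984), which van den Boom *et al.* (2021) applied to the approximation of posteriors with nuisance parameters.

Section 2 states the theorems and derives them from five lemmas, which are proved in Section 3. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\phi(\cdot;\mu,\Sigma)$ for the density of $N(\mu,\Sigma)$. Real functions act on vectors coordinatewise. The letters $c,C$ denote positive constants.

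## 2. Main results

### 2.1. Set-up and assumptions

The design and the true value $\beta_0$ may depend on $n$. The value $\beta_0$ is non-random and, except in (A3), unrestricted.

**(A1)** The density $f$ is known, positive and absolutely continuous, with mean zero and variance $\sigma^2<\infty$. Its score $\psi=-f'/f$ satisfies $\gamma=\int\psi^2f<\infty$.

Under (A1), $\mathrm E\psi(\epsilon_1)=0$ and $\mathrm E\epsilon_1\psi(\epsilon_1)=1$. The next condition contains (A1) as the case of a point mass.

**(A1′)** The density $f$ is drawn from a fixed prior $\Pi$ on densities with the properties in (A1), and $\int(\gamma+\sigma^2)\,d\Pi<\infty$. Posteriors are computed with this prior, and probabilities include the draw of $f$.

**(A2)** Write $\beta=(\theta,\eta)$ and $X=(X_1,X_2)$, where $\theta\in\mathbb R^k$ and $k$ is fixed. The matrix $X_2$ is non-random with full column rank, and

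$$X_1=X_2\Gamma+\Xi$$

for some non-random $\Gamma$. The rows $\Xi_i$ of $\Xi$ are independent of each other and of $(f,\epsilon)$. They have mean zero and covariances $\Sigma_i\ge cI$, and the variables $\|\Xi_i\|^2$ are uniformly integrable over $i$ and $n$.

Cattaneo *et al.* (2018) study least squares under a condition of this kind. It holds if treatments are assigned by independent tosses of a coin and $X_2$ consists of an intercept and any covariates or fixed effects. Since the sequence $X_2$ is arbitrary, random $X_2$ can be handled by conditioning. This covers any $k$ coefficients of a full-rank design with i.i.d. standardized entries. After reparametrization, it also covers any $k$ linearly independent functionals when the rows of $X$ are i.i.d. centred normal with arbitrary non-singular covariance.

Under the flat prior on $\beta$ we have *Pitman's identity*: the posterior law of $(f,y-X\beta)$ is the conditional law of $(f,\epsilon)$ given $X$ and the least-squares residuals. Indeed, both laws have density proportional to $\prod_i f(e_i)$ with respect to the product of $\Pi$ and Lebesgue measure on $y+\operatorname{col}(X)$.

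Given a non-random orthogonal projection $Q$, let $\langle\cdot\rangle$ denote integration of $(f,\epsilon)$ against its conditional law given $Q\epsilon$. Variables independent of $(f,\epsilon)$ are held fixed. For a random vector $W=W(f,\epsilon)$, put

$$\bar W=W-\langle W\rangle,\qquad [W]^2=\mathrm E\,\|\langle\bar W\bar W^{\mathrm T}\rangle\| .$$

Then $[\cdot]$ is a seminorm that vanishes on functions of $Q\epsilon$. It satisfies $[W]^2\le\mathrm E\|W\|^2$, and $[AW]\le\|A\|[W]$ for non-random $A$.

We call a sequence of non-random matrices $A$ *diffuse* if $\|A\|_F=O(1)$ and $\|A\|\to0$. We call a sequence of random vectors $\xi$ *standard* if it is independent of $(f,\epsilon)$ and has independent coordinates with mean zero, variance one and uniformly integrable squares. Finally, for $d\in\mathbb R^n$, let

$$\Lambda(d)=\prod_{i=1}^n\frac{f(\epsilon_i-d_i)}{f(\epsilon_i)}.$$

### 2.2. Statements of the results

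Under (A2), let $Q$ project onto $\operatorname{col}(X_2)^\perp$, and let $N=n-p+k$ be its rank. Put $\hat\psi=Q\langle\psi(\epsilon)\rangle$ and

$$\Delta_n=N^{-1/2}\Xi^{\mathrm T}\hat\psi,\qquad J_n=\frac1N\sum_i\hat\psi_i^2\Sigma_i,\qquad V_n=\frac1N\sum_iQ_{ii}\Sigma_i .$$

Note that $cI\le V_n\le CI$. Let $\pi_n^*$ be the flat-prior posterior density of $u=N^{1/2}(\theta-\theta_0)$. It is defined when $X$ has full rank, which will be seen to have probability tending to one.

**Theorem 2.1.** *Assume (A1) or (A1′), together with (A2) and $n-p\to\infty$. Then $\Delta_n$, $J_n$ and $J_n^{-1}$ are $O_p(1)$, and*

$$\int(1+\|u\|^2)\,\big|\pi_n^*(u)-\phi(u;J_n^{-1}\Delta_n,J_n^{-1})\big|\,du\to_p0. \tag{2.1}$$

*Under (A1), moreover, $\sigma^{-2}V_n-o_p(1)\le J_n\le\gamma V_n+o_p(1)$.*

For the second theorem, let $X$ be non-random of rank $p$. Every linear functional of $\beta$ is a multiple of $\theta_a=a^{\mathrm T}(X^{\mathrm T}X)^{1/2}\beta$ for some unit vector $a$. Let $\tilde\beta$ and $\tilde\theta_a$ be the flat-prior posterior means, and let $\pi_a$ be the posterior density of $\theta_a$. Define

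$$s^2=p^{-1}\mathrm E\big(\|X(\beta-\tilde\beta)\|^2\mid y\big),\qquad D(a)=\mathrm E\int|\pi_a(t)-\phi(t;\tilde\theta_a,s^2)|\,dt .$$

**Theorem 2.2.** *Assume (A1) and let $\delta>0$. There are $c>0$ and $p_0$, depending only on $f$ and $\delta$, such that for all $n\ge p\ge p_0$ and every $X$ of rank $p$, the set $\{a:D(a)>\delta\}$ has uniform probability at most $e^{-cp}$ on the unit sphere. Also, $\gamma^{-1}-o_p(1)\le s^2\le\sigma^2+o_p(1)$ as $p\to\infty$.*

In the lemmas below, $Q$ is any sequence of orthogonal projections and (A1′) is assumed. The first lemma is a form of local asymptotic normality.

**Lemma 2.1.** *Let $A$ be diffuse, $\xi$ standard and $W=A^{\mathrm T}\psi(\epsilon)$. Then $\|W\|^2-\gamma\|A\|_F^2$ and $\max_jW_j^2$ tend to zero in $L^1$. The sequence $\Lambda(A\xi)$ is uniformly integrable, and*

$$\log\Lambda(A\xi)=\xi^{\mathrm T}W-\tfrac12\|W\|^2+o_p(1).$$

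The next lemma is the invariance argument described in the introduction.

**Lemma 2.2.** *Let $d$ be independent of $(f,\epsilon)$, and let $G=G(f,\epsilon)$ be vectors of uniformly bounded norm. Suppose that*

*(i) the $L^1$ distance between the laws of $(f,\epsilon+d)$ and $(f,\epsilon)$ tends to zero;*

*(ii) $\|G(f,\epsilon+d)-G(f,\epsilon)\|\to_p0$.*

*Then $\mathrm E\|\langle\Lambda(d)\bar G\rangle\|\to0$.*

It has two consequences, one for each theorem.

**Lemma 2.3.** *If $A$ is diffuse, then $[A^{\mathrm T}\psi(\epsilon)]\to0$.*

**Lemma 2.4.** *Under (A1), if $Q$ has rank $n-p$ and $p\to\infty$, then $[\epsilon]^2=o(p)$.*

The last lemma is a conditional form of the theorem on typical projections.

**Lemma 2.5.** *Suppose that $\|W\|^2$ is uniformly integrable, $[W]\to0$ and $\xi$ is standard. Suppose also that $\xi$ is normal or that $\mathrm E\max_jW_j^2\to0$. For bounded continuous $F$, put $F_*(t)=\int F(tz,t)\phi(z;0,1)\,dz$. Then*

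$$\big\langle w\,\{F(\xi^{\mathrm T}\bar W,\|\bar W\|)-F_*(\|\bar W\|)\}\big\rangle\to_p0 .$$

*Here $w$ is any uniformly bounded weight. It may depend on the variable of integration and on the true errors, but not on $\xi$.*

### 2.3. Proof of the main theorems

**Proof of Theorem 2.1.** Put $d_u=N^{-1/2}Q\Xi u$, which differs from $N^{-1/2}X_1u$ by an element of $\operatorname{col}(X_2)$. Integrating out $\eta$ and $f$ therefore gives

$$\pi_n^*(u)\propto Z_n(u):=\langle\Lambda(d_u)\rangle .$$

Let $\tilde Z_n(u)=\exp(u^{\mathrm T}\Delta_n-\frac12u^{\mathrm T}J_nu)$.

*Step 1: the marginal likelihood.* Fix $u\ne0$. Let $B$ be diagonal with entries $(u^{\mathrm T}\Sigma_iu)^{1/2}$, and set $\xi=B^{-1}\Xi u$ and $A=N^{-1/2}QB$. Then $\xi$ is standard, $d_u=A\xi$, and $A$ is diffuse with $\|A\|_F^2=u^{\mathrm T}V_nu$. With $W=A^{\mathrm T}\psi(\epsilon)$,

$$\xi^{\mathrm T}\langle W\rangle=u^{\mathrm T}\Delta_n,\qquad\|\langle W\rangle\|^2=u^{\mathrm T}J_nu .$$

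Since $\mathrm E\|W\|^2$ is bounded, $\Delta_n$ and $J_n$ are $O_p(1)$.

Lemma 2.3 gives $\langle W\rangle^{\mathrm T}\bar W\to_p0$, because the conditional variance of this quantity is at most $\|\langle W\rangle\|^2\|\langle\bar W\bar W^{\mathrm T}\rangle\|$. Hence, by Lemma 2.1,

$$R:=\Lambda(d_u)/\tilde Z_n(u)=\exp\{\xi^{\mathrm T}\bar W-\tfrac12\|\bar W\|^2+o_p(1)\}.$$

Lemma 2.5 with $F(x,t)=K\wedge e^{x-t^2/2}$ yields

$$\langle K\wedge R\rangle=\langle F_*(\|\bar W\|)\rangle+o_p(1).$$

As $K\to\infty$, $F_*$ increases to $1$ uniformly on bounded sets. Also $\langle(R-K)_+\rangle\to_p0$ as $K\to\infty$, uniformly in $n$, because $\Lambda(d_u)$ is uniformly integrable and $1/\tilde Z_n(u)=O_p(1)$. Thus $\langle R\rangle\to_p1$, and

$$Z_n(u)-\tilde Z_n(u)\to_p0. \tag{2.2}$$

For each $u$, $Z_n(u)$ is uniformly integrable with mean one. On $\{\|\Delta_n\|\le K\}$ we have $\tilde Z_n(u)\le e^{K\|u\|}$. So (2.2) holds in $L^1$ on this event, and dominated convergence in $u$ gives

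$$\int_{\|u\|\le M}|Z_n-\tilde Z_n|\,du\to_p0\qquad\text{for every }M. \tag{2.3}$$

*Step 2: bounds on $J_n$.* Jensen's inequality and Lemma 2.1 give $u^{\mathrm T}J_nu\le\langle\gamma\rangle u^{\mathrm T}V_nu+o_p(1)$.

The vector $W'=A^{\mathrm T}\epsilon$ is a function of $Q\epsilon$. By Lemma A.1(b), applied given $f$, and polarization,

$$\|W'\|^2-\sigma^2u^{\mathrm T}V_nu\to0,\qquad W^{\mathrm T}W'-u^{\mathrm T}V_nu\to0\qquad\text{in }L^1 .$$

Hence $\langle W\rangle^{\mathrm T}W'=u^{\mathrm T}V_nu+o_p(1)$. The Cauchy–Schwarz inequality now gives $u^{\mathrm T}J_nu\ge\sigma^{-2}u^{\mathrm T}V_nu-o_p(1)$. Finite nets on the sphere of $\mathbb R^k$ turn these bounds into matrix inequalities. In particular, $J_n^{-1}=O_p(1)$.

*Step 3: the tails.* By Lemma A.1(b), $\hat V=\Xi^{\mathrm T}Q\Xi/N=V_n+o_p(1)$. So $E_n=\{\hat V\ge cI/2\}$ has probability tending to one. On $E_n$, the matrix $X$ has full rank and $T=N^{-1/2}\hat V^{-1}\Xi^{\mathrm T}Q$ has bounded norm.

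Let $\beta$ be a draw from the posterior and put $\epsilon'=y-X\beta$. Then

$$u=T\epsilon-T\epsilon'. \tag{2.4}$$

By Pitman's identity, $\epsilon'$ has the same law as $\epsilon$ given $X$. Lemma A.1(a) and $\int\sigma^2d\Pi<\infty$ show that $\|u\|^21_{E_n}$ is uniformly integrable. That is,

$$\lim_{M\to\infty}\sup_n\mathrm E\,1_{E_n}\int_{\|u\|>M}(1+\|u\|^2)\pi_n^*(u)\,du=0 .$$

By Step 2, the corresponding tail of the normal density in (2.1) is small in probability for large $M$. By (2.3), the two laws conditioned on $\{\|u\|\le M\}$ are within $o_p(1)$ in $L^1$. These three facts give (2.1). □

**Proof of Theorem 2.2.** Let $O=X(X^{\mathrm T}X)^{-1/2}$, $Q=I-OO^{\mathrm T}$ and $W=p^{-1/2}O^{\mathrm T}\epsilon$. By Pitman's identity, the posterior law of $\tilde\theta_a-\theta_a$ is the conditional law of $a^{\mathrm T}O^{\mathrm T}\bar\epsilon$, and $s^2=\langle\|\bar W\|^2\rangle$.

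Consider any sequence of designs with $p\to\infty$. Lemma 2.4 gives $[W]\to0$, and Lemma A.1(b) gives $\|W\|^2\to\sigma^2$ in $L^1$. Therefore $s^2\le\sigma^2+o_p(1)$ and

$$\|\bar W\|^2-s^2=\|W\|^2-\langle\|W\|^2\rangle-2\langle W\rangle^{\mathrm T}\bar W\to_p0. \tag{2.5}$$

For $v\in\operatorname{col}(X)$, the conditional density of $\epsilon$ has logarithmic derivative $-v^{\mathrm T}\psi(\epsilon)$ in the direction $v$. So $W'=p^{-1/2}O^{\mathrm T}\psi(\epsilon)$ has $\langle W'\rangle=0$. Lemma A.1(b) then gives

$$1+o_p(1)=\langle W^{\mathrm T}W'\rangle=\langle\bar W^{\mathrm T}W'\rangle\le s\{\gamma+o_p(1)\}^{1/2},$$

which is the lower bound on $s^2$.

For $a\in\mathbb R^p$, define

$$\rho(a)=\mathrm E\int\big|\langle\exp(\mathrm it\,a^{\mathrm T}O^{\mathrm T}\bar\epsilon)\rangle-e^{-t^2s^2/2}\big|\,e^{-|t|}\,dt .$$

This function is $2\sigma$-Lipschitz. If $\xi\sim N(0,I_p)$, Lemma 2.5 and (2.5) give $\mathrm E\rho(p^{-1/2}\xi)\to0$. Hence the average of $\rho$ over the unit sphere tends to zero. The convergence is uniform over designs, since the sequence was arbitrary. By Lévy's inequality (Ledoux 2001), an $L$-Lipschitz function exceeds its spherical mean by $t$ on a set of probability at most $\exp\{-(p-1)t^2/(2L^2)\}$. Thus, for each $\delta'>0$, the set $\{\rho>\delta'\}$ has probability at most $e^{-cp}$ for large $p$.

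It remains to show that $D(a)$ is small when $\rho(a)$ is small. Let $q_j$ be densities and $s_j$ positive numbers such that

$$\int x^2q_j(x)\,dx\le K,\qquad\int|q_j(x+t)-q_j(x)|\,dx\le K|t|\ \text{ for all }t,\qquad s_j^2\le K. \tag{2.6}$$

Suppose that the integrated distance between characteristic functions used in $\rho$, taken between $q_j$ and $N(0,s_j^2)$, tends to zero. By the Kolmogorov–Riesz theorem, every subsequence has a further subsequence with $q_j\to q$ in $L^1$ and $s_j\to s_\infty$. Then $q$ is the density of $N(0,s_\infty^2)$, so $s_\infty>0$. Hence the $L^1$ distance between $q_j$ and $N(0,s_j^2)$ tends to zero.

With $v=Oa$, the conditional density of $v^{\mathrm T}\bar\epsilon$ and the number $s$ satisfy (2.6) with

$$K=\langle(v^{\mathrm T}\bar\epsilon)^2\rangle+\langle|v^{\mathrm T}\psi(\epsilon)|\rangle+s^2 .$$

This has expectation at most $2\sigma^2+\gamma^{1/2}$. Markov's inequality now provides $\delta'=\delta'(f,\delta)$ such that $\rho(a)\le\delta'$ implies $D(a)\le\delta$. □

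### 2.4. Some remarks

Theorem 2.1 has a form that does not involve $\theta_0$ in the approximating law. Let $\tilde\theta$ and $S_n$ be the posterior mean and covariance of $\theta$.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, the posterior of $\theta$ is within $o_p(1)$ in $L^1$ of $N(\tilde\theta,S_n)$. The sampling law of $S_n^{-1/2}(\tilde\theta-\theta_0)$, given $X$ and the residuals, is within $o_p(1)$ in $L^1$ of $N(0,I_k)$.*

**Proof.** By (2.1), the first two moments of $\pi_n^*$ differ by $o_p(1)$ from those of the approximating law. This gives the first claim. By Pitman's identity, $S_n$ is a function of $X$ and the residuals, and the conditional law of $\tilde\theta-\theta_0$ is the posterior law of $\tilde\theta-\theta$. This gives the second. □

Thus the usual normal credible ellipsoids have asymptotically correct coverage. Furthermore, any translation-equivariant estimator, such as an $M$-estimator, differs from $\tilde\theta$ by a function of $X$ and the residuals. Its standardized error is asymptotically $N(0,I_k)$ plus an independent term. So $\tilde\theta$ is efficient among such estimators in the sense of the convolution theorem.

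We next allow proper priors.

**(A3)** We have $\int e^{cx^2}f(x)\,dx<\infty$, $X_2^{\mathrm T}X_2\ge cnI$ and $\|\Gamma\|=O(1)$. The prior density $\pi$ of $\beta$ is positive, with $\|\nabla^2\log\pi\|\le C$ everywhere. The gradient $(b_1,b_2)$ of $\log\pi$ at $\beta_0$ satisfies $\|b_2\|^2=O(n)$ and $b_1-\Gamma^{\mathrm T}b_2=o(N^{1/2})$.

The conditions on $\pi$ hold for i.i.d. normal, logistic or Student priors when the true coefficients are bounded and $\sum_{i,j}|\Gamma_{ij}|=O(1)$.

**Theorem 2.3.** *Assume (A1), (A2), (A3) and $n-p\to\infty$. Then the posterior of $u$ under $\pi$ is within $o_p(1)$ in $L^1$ of $N(J_n^{-1}\Delta_n,J_n^{-1})$.*

**Proof.** Let $L=(X_2^{\mathrm T}X_2)^{-1}X_2^{\mathrm T}$ and $\hat\Gamma=\Gamma+L\Xi$. Then $\|L\|^2=O(1/n)$ and $\|L^{\mathrm T}b_2\|=O(1)$. Taking second moments gives $\|\hat\Gamma\|=O_p(1)$ and $b_1-\hat\Gamma^{\mathrm T}b_2=o_p(N^{1/2})$.

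Parametrize $\beta$ by $u$ and $e\in\epsilon+\operatorname{col}(X_2)$, where $\epsilon'=y-X\beta=e-d_u$. Then $Le=L\epsilon'$ and

$$\beta-\beta_0=\big(N^{-1/2}u,\ L(\epsilon-e)-N^{-1/2}\hat\Gamma u\big).$$

The new posterior is the flat-prior posterior reweighted by $w_u(e)=\pi(\beta)/\pi(\beta_0)$. Taylor's theorem gives

$$|\log w_u|\le|b_2^{\mathrm T}L\epsilon'|+C\|\epsilon'\|^2/n+O_p(1)+o_p(1)\|u\|^2, \tag{2.7}$$

$$|\log w_u(e)-\log w_0(e)|\le o_p(1)(1+\|u\|^2)(1+n^{-1/2}\|e\|), \tag{2.8}$$

where the $O_p$ and $o_p$ terms depend only on $(\epsilon,\Xi)$.

For a draw from the flat-prior posterior, $\epsilon'$ has i.i.d. sub-Gaussian coordinates given $X$. By (2.4), $u$ is sub-Gaussian given $X$, uniformly on $E_n$. So (2.7) and Hölder's inequality show that the posterior mean of $w_u^2$ is $O_p(1)$. Replacing $w_u$ by $w_u\wedge K$ therefore changes the unnormalized reweighted measure by $O_p(1)/K$ in $L^1$.

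Fix $K\ge1$. The weight $w_0\wedge K$ does not depend on $\Xi$, so it may be carried through Step 1 by Lemma 2.5. Together with (2.8) and the uniform integrability of $\Lambda(d_u)$, this gives

$$\langle(w_u\wedge K)\Lambda(d_u)\rangle=\langle w_0\wedge K\rangle Z_n(u)+o_p(1).$$

Both main terms are at most $KZ_n(u)$. We may thus integrate over bounded sets as in (2.3) and control the tails by Step 3. The truncated measure then has $u$-marginal $\langle w_0\wedge K\rangle\pi_n^*+o_p(1)$ in $L^1$. By (2.7), $1/\langle w_0\wedge1\rangle=O_p(1)$. Normalize, let $K\to\infty$, and apply Theorem 2.1. □

**Remark 2.1.** The condition $n-p\to\infty$ cannot be dropped. If $X_2$ consists of the indicators of $n-N$ observations, the posterior of $\theta$ is that of a sample of size $N$. For fixed $N$ this is in general not normal.

The classical information $\gamma V_n$ cannot replace $J_n$ either. Let $k=1$ and $\Sigma_i=1$, and let $X_2$ consist of the indicators of $n/2$ disjoint pairs. Then $\hat\psi_i$ is, up to sign, the score of the difference within the pair. Hence $J_n\to_p\gamma_2$, where $\gamma_2$ is twice the Fisher information of $\epsilon_1-\epsilon_2$. By Stam's inequality and its equality case (Stam 1959; Blachman 1965), $\gamma_2<\gamma$ unless $f$ is normal.

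**Remark 2.2.** Exceptional functionals in Theorem 2.2 exist for every non-normal $f$, even among those whose least-squares estimator is asymptotically normal. Take

$$y_j=m^{-1/2}\alpha_1+\epsilon_j,\qquad y_j^\pm=\lambda_j\pm(2m)^{-1/2}\alpha_2+\epsilon_j^\pm\qquad(1\le j\le m),$$

and one further observation $y_0=\alpha_1-\alpha_2+\epsilon_0$. The least-squares estimator of $\alpha_1+\alpha_2$ gives weight zero to $y_0$ and weight $O(m^{-1/2})$ to every other observation.

Without $y_0$, the classical one-parameter theorem makes $\alpha_1$ and $\alpha_2$ asymptotically independent and normal a posteriori, with variances $1/\gamma\ne1/\gamma_2$. Including $y_0$ multiplies this law by the bounded factor $f(y_0-\alpha_1+\alpha_2)$, which makes $\alpha_1-\alpha_2$ non-normal. In the limit, $\alpha_1+\alpha_2$ is a non-zero multiple of $\alpha_1-\alpha_2$ plus an independent normal variable. By Cramér's decomposition theorem it is not normal. So the randomness in (A2) cannot be replaced by a Lindeberg condition on the least-squares weights.

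**Remark 2.3.** For an unknown scale, the averaging in (A1′) can be removed. Let $f=\tau^{-1}f_1(\cdot/\tau)$, where $f_1$ satisfies (A1), and use the prior $d\beta\,d\tau/\tau$. By Lemma A.1(b), the residual sum of squares gives a consistent equivariant estimator $\hat\tau$. The posterior law of $\hat\tau/\tau$ is the conditional law of $\hat\tau/\tau_0$ given $X$ and the normalized residuals, so the posterior of $\tau$ is consistent.

For $\tau_0\in(1,2)$ we may therefore restrict the prior to $(1,2)$, where (A1′) applies. Thus the $L^1$ distance from the posterior of $\theta$ to the normal family tends to zero on average over such $\tau_0$. By equivariance, the law of this distance does not depend on $\tau_0$. It therefore tends to zero in probability at every $\tau_0$.

## 3. Proof of the lemmas

**Proof of Lemma 2.1.** The assertions about $W$ follow from Lemma A.1 given $f$, and dominated convergence.

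We use the following classical result (Hájek and Šidák 1967, Section VI.2.1). Fix $f$ with $\gamma<\infty$, and let $d$ be non-random with $\|d\|=O(1)$ and $\max_i|d_i|\to0$. Then

$$\log\Lambda(d)=d^{\mathrm T}\psi(\epsilon)-\tfrac12\gamma\|d\|^2+o_p(1),$$

and the shifted laws are contiguous to the unshifted ones. In particular, $\mathrm E\,\Lambda(d)1\{\Lambda(d)>K_n\}\to0$ whenever $K_n\to\infty$.

By Lemma A.1, $d=A\xi$ satisfies $\|d\|^2=\|A\|_F^2+o_p(1)$ and $\max_i|d_i|\to_p0$. We apply the classical result conditionally on $(f,d)$. The conditional probabilities and expectations concerned are at most one, so both conclusions also hold unconditionally. Finally, $\gamma\|d\|^2=\|W\|^2+o_p(1)$. □

**Proof of Lemma 2.2.** Write $\langle G\rangle=g(Q\epsilon)$ with $g$ uniformly bounded. Put $\epsilon^*=\epsilon+d$ and $G^*=G(f,\epsilon^*)$. By (ii) and then (i),

$$\mathrm E\|G-g(Q\epsilon^*)\|^2=\mathrm E\|G^*-g(Q\epsilon^*)\|^2+o(1)=\mathrm E\|G-g(Q\epsilon)\|^2+o(1).$$

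The pairs $(Q\epsilon,d)$ and $(Q\epsilon^*,d)$ generate the same $\sigma$-field $\mathcal F$. Since $d$ is independent of $(f,\epsilon)$, we have $\mathrm E(G\mid\mathcal F)=g(Q\epsilon)$. Pythagoras' theorem then gives $\mathrm E\|g(Q\epsilon^*)-g(Q\epsilon)\|^2\to0$. Using (ii) again,

$$\mathrm E\big\|\mathrm E\{G^*-g(Q\epsilon^*)\mid Q\epsilon^*,d\}\big\|\to0 .$$

The law of $(f,\epsilon^*,d)$ has density $\Lambda(d)$ with respect to that of $(f,\epsilon,d)$. By Bayes' formula, the last expectation equals $\mathrm E\|\langle\Lambda(d)\bar G\rangle\|$. □

**Proof of Lemma 2.3.** Put $W=A^{\mathrm T}\psi(\epsilon)$. Let $\zeta$ be an independent standard normal vector, and set $d=A\zeta$ and $\tilde\Lambda=\exp(\zeta^{\mathrm T}W-\|W\|^2/2)$. Both $\Lambda(d)$ and $\tilde\Lambda$ have mean one, so Lemma 2.1 gives

$$\mathrm E|\Lambda(d)-\tilde\Lambda|=2\,\mathrm E(\Lambda(d)-\tilde\Lambda)_+\to0. \tag{3.1}$$

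Integrating $\tilde\Lambda$ over $\zeta$ gives exactly one. Hence condition (i) of Lemma 2.2 holds, and it also holds for each fixed $f$.

Let $G$ be the nearest point to $W$ in the ball of radius $M$. To check (ii), fix $f$ and write $\psi=\psi_1+\psi_2$, where $\psi_1$ is Lipschitz and $\psi_2(\epsilon_1)$ is centred with variance at most $\delta$. Then

$$\|A^{\mathrm T}\{\psi_1(\epsilon+d)-\psi_1(\epsilon)\}\|\le C\|A\|\|d\|\to_p0 .$$

Also $\mathrm E\|A^{\mathrm T}\psi_2(\epsilon)\|^2\le\delta\|A\|_F^2$, and by (i) the resulting bound in probability transfers to $A^{\mathrm T}\psi_2(\epsilon+d)$. Since $\delta$ is arbitrary, (ii) follows. Lemma 2.2 and (3.1) now give

$$\mathrm E\|\langle\tilde\Lambda\bar G\rangle\|\to0. \tag{3.2}$$

Let $v$ be a unit leading eigenvector of $\langle\bar W\bar W^{\mathrm T}\rangle$, chosen as a measurable function of $Q\epsilon$. Put $U=v^{\mathrm T}\bar W$, so that $\mathrm EU=0$ and $\mathrm EU^2=[W]^2$. Weighting by $\tilde\Lambda$ changes the law of $\zeta$ to $N(W,I)$. With $\Phi$ the standard normal distribution function, (3.2) therefore implies

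$$\mathrm E\{\Phi(U)\,v^{\mathrm T}\bar G\}=\mathrm E\big(1\{v^{\mathrm T}\zeta>v^{\mathrm T}\langle W\rangle\}\,v^{\mathrm T}\langle\tilde\Lambda\bar G\rangle\big)\to0 .$$

As $M\to\infty$, $\mathrm E\|\bar G-\bar W\|\to0$ uniformly in $n$. Hence $\mathrm E\,U\{\Phi(U)-\frac12\}\to0$. The integrand is non-negative and bounded away from zero outside each neighbourhood of $U=0$, so $U\to_p0$. By Lemma 2.1, $U^2$ is uniformly integrable, and thus $[W]\to0$. □

**Proof of Lemma 2.4.** Let $P=I-Q$ and $h_i=P_{ii}$, so that $\sum_ih_i=p$. For $0<\kappa\le1/4$, divide the indices into

$$I_0=\{i:h_i<\kappa\},\qquad I_1=\{i:\kappa\le h_i\le1-\kappa\},\qquad I_2=\{i:h_i>1-\kappa\}.$$

Write $x_I$ for the vector $x$ with its coordinates outside $I$ set to zero. Then

$$[\epsilon]=[P\epsilon]\le[P\epsilon_{I_0}]+[\epsilon_{I_1}]+[\epsilon_{I_2}].$$

We show that each term, divided by $p^{1/2}$, tends to zero as $p\to\infty$ and then $\kappa\to0$.

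*Small leverages.* In $L^2(f)$, the function $x-\psi(x)/\gamma$ is orthogonal to $1$ and to $\psi$. The space $C_c^\infty+\mathbb R$ is dense in $L^2(f)$, so it has dense intersection with the orthogonal complement of these two functions. Given $\delta>0$, we can thus write

$$x=\psi(x)/\gamma+g(x)+g_1(x),$$

where $g\in C_c^\infty+\mathbb R$ has $\mathrm Eg'(\epsilon_1)=\mathrm Eg(\epsilon_1)\psi(\epsilon_1)=0$, and $g_1(\epsilon_1)$ is centred with variance at most $\delta$. Lemma 2.3 gives $[P\psi(\epsilon)_{I_0}]^2=o(p)$. Also $\mathrm E\|Pg_1(\epsilon)_{I_0}\|^2\le\delta p$.

Put $t=P\epsilon$ and $b_i=g'(\epsilon_i)$. Then

$$g(\epsilon_i)=g((Q\epsilon)_i)+b_it_i+r_i,\qquad|r_i|\le C\min(|t_i|,t_i^2).$$

The first term is a function of $Q\epsilon$. By Lemma A.1(a), the variables $t_i^2/h_i$ with $h_i>0$ are uniformly integrable. Hence $\sum_{i\in I_0}\mathrm Er_i^2\le p\,\omega(\kappa)$, where $\omega(\kappa)\to0$ as $\kappa\to0$.

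For the middle term, $\mathrm Eb_i^2t_i^2\le Ch_i$. Since the $b_i$ are centred,

$$\mathrm E\,b_ib_jt_it_j=(\mathrm Eb_1\epsilon_1)^2(h_ih_j+P_{ij}^2)\qquad(i\ne j).$$

With all sums over $I_0$, we have $\sum_{i\ne j}P_{ij}h_ih_j\le\sum_ih_i^2\le\kappa p$ and $\sum_{i,j}|P_{ij}|^3\le\kappa p$. Therefore

$$\mathrm E\|P(b_it_i)_{I_0}\|^2=\sum_{i,j}P_{ij}\,\mathrm E\,b_ib_jt_it_j\le C\kappa p .$$

Letting $p\to\infty$, $\kappa\to0$ and $\delta\to0$ in turn disposes of $I_0$.

*Large leverages.* Here $|I_2|\le2p$. Let $S=\{i,j\}\subset I_2$ with $i\ne j$. The block $Q_{SS}$ has trace less than $2\kappa$, so $P_{SS}\ge(1-2\kappa)I$. For $w$ supported on $S$, put $w'=w-P(P_{SS}^{-1}w)$, where $P_{SS}^{-1}w$ is extended by zero. Then $w'$ vanishes on $S$, $Qw'=Qw$, and

$$\|w'\|^2=w^{\mathrm T}(P_{SS}^{-1}-I)w\le4\kappa\|w\|^2 .$$

Given $\epsilon_S=w$, the vector $Q\epsilon$ has the law of $Q(\epsilon_{S^c}+w')$. Differentiating the product density along $w'$ shows that this law is within $\gamma^{1/2}\|w'\|$ in $L^1$ of the law of $Q\epsilon_{S^c}$. So the joint law of $(\epsilon_S,Q\epsilon)$ is within $C\kappa^{1/2}$ of the product of its marginals. Equivalently, the conditional law of $(\epsilon_i,\epsilon_j)$ is at expected $L^1$ distance at most $C\kappa^{1/2}$ from $f\otimes f$.

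For the rest of the proof, let $g$ denote clipping to $[-K,K]$. The conditional covariance of $g(\epsilon_i)$ and $g(\epsilon_j)$ then has mean square at most $C_K\kappa^{1/2}$. Bounding the operator norm by the Frobenius norm gives

$$[g(\epsilon)_{I_2}]^2\le C_K(p+p^2\kappa^{1/2})^{1/2},\qquad[(\epsilon-g(\epsilon))_{I_2}]^2\le2p\,\mathrm E\{\epsilon_1-g(\epsilon_1)\}^2 .$$

Letting $p\to\infty$, $\kappa\to0$ and $K\to\infty$ in turn disposes of $I_2$.

*Intermediate leverages.* Fix $\kappa$ and put $m=|I_1|\le p/\kappa$. Since $[\epsilon_{I_1}]^2\le\sigma^2m$, it suffices to assume $m\to\infty$ and to prove $[W]\to0$ for $W=m^{-1/2}\epsilon_{I_1}$.

Let $G=m^{-1/2}g(\epsilon)_{I_1}$, so that $\|G\|\le K$. Let $\iota$ be uniform on $I_1$ and independent of $\epsilon$. Fix $z\in\mathbb R$, and let $d$ have entry $z$ in position $\iota$ and zeros elsewhere. Then $\Lambda(d)=\ell_z(\epsilon_\iota)$, where $\ell_z(x)=f(x-z)/f(x)$.

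Condition (i) of Lemma 2.2 holds because $m^{-1}\sum_{i\in I_1}\ell_z(\epsilon_i)\to1$ in $L^1$. Condition (ii) holds because only one coordinate changes. Thus, for every finite linear combination $\ell$ of the functions $\ell_z$,

$$\mathrm E\|\langle\ell(\epsilon_\iota)\bar G\rangle\|\to0. \tag{3.3}$$

By Lemma A.2, we may choose $\ell$ with $|x-\ell(x)|\le\delta(1+x^2)/f(x)$ for all $x$. Then

$$\|\langle\epsilon_i\bar G\rangle\|\le\|\langle\ell(\epsilon_i)\bar G\rangle\|+2K\delta R_i,\qquad R_i=\Big\langle\frac{1+\epsilon_i^2}{f(\epsilon_i)}\Big\rangle. \tag{3.4}$$

We claim that $R_i=O_p(1)$ uniformly over $i\in I_1$. The variable $Y_i=(Q\epsilon)_i/(1-h_i)$ is a function of $Q\epsilon$. It equals $\epsilon_i+\nu_i$, where $\nu_i$ is independent of $\epsilon_i$ and $\mathrm E\nu_i^2\le\mathrm EY_i^2\le\sigma^2/\kappa$. Consequently

$$\mathrm E\,R_i1\{|Y_i|\le M\}=\mathrm E\int_{|x+\nu_i|\le M}(1+x^2)\,dx\le2M(1+2M^2+2\sigma^2/\kappa),$$

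while $P(|Y_i|>M)\le\sigma^2/(\kappa M^2)$. This proves the claim.

Since $\delta$ is arbitrary, (3.3) and (3.4) give $\|\langle\epsilon_\iota\bar G\rangle\|\to_p0$. The square of this norm is at most $4K^2\langle\epsilon_\iota^2\rangle$, which is uniformly integrable. Hence

$$\mathrm E\|\langle W\bar G^{\mathrm T}\rangle\|_F^2=\mathrm E\|\langle\epsilon_\iota\bar G\rangle\|^2\to0 .$$

Finally, $\langle\bar W\bar W^{\mathrm T}\rangle=\langle W\bar G^{\mathrm T}\rangle+\langle\bar W(W-G)^{\mathrm T}\rangle$, so

$$\limsup\,[W]^2\le\sigma\big(\mathrm E\{\epsilon_1-g(\epsilon_1)\}^2\big)^{1/2}.$$

The right-hand side tends to zero as $K\to\infty$. □

**Proof of Lemma 2.5.** Let $H=F(\xi^{\mathrm T}\bar W,\|\bar W\|)-F_*(\|\bar W\|)$. Use superscripts $(1)$ and $(2)$ for two independent draws from the conditional law given $Q\epsilon$, with the same $\xi$. Since $w$ does not depend on $\xi$,

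$$\mathrm E\langle wH\rangle^2\le C\,\mathrm E\,\big|\mathrm E_\xi\,H^{(1)}H^{(2)}\big|. \tag{3.5}$$

The conditional second moment of $\bar W^{(1)\mathrm T}\bar W^{(2)}$ is at most $\|\langle\bar W\bar W^{\mathrm T}\rangle\|\langle\|\bar W\|^2\rangle=o_p(1)$. So the two vectors have norms $O_p(1)$ and inner product $o_p(1)$. In the non-normal case, their largest coordinates are also $o_p(1)$.

Take non-random sequences $a_1,a_2$ with the corresponding properties, and pass to a subsequence on which their norms converge. By Lindeberg's theorem, or directly when $\xi$ is normal, $(\xi^{\mathrm T}a_1,\xi^{\mathrm T}a_2)$ converges to a pair of independent centred normal variables with variances $\lim\|a_1\|^2$ and $\lim\|a_2\|^2$. The definition of $F_*$ then gives $\mathrm E_\xi H^{(1)}H^{(2)}\to0$ along such sequences. Hence this quantity tends to zero in probability, and bounded convergence in (3.5) completes the proof. □

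## Appendix 1

**Lemma A.1.** *Let $\xi$ have independent centred coordinates with uniformly integrable squares, and let $A$ be diffuse. Then*

*(a) the variables $(a^{\mathrm T}\xi)^2$, $\|a\|\le1$, are uniformly integrable;*

*(b) $\|A\xi\|^2-\mathrm E\|A\xi\|^2\to0$ in $L^1$;*

*(c) $\mathrm E\max_j(A\xi)_j^2\to0$.*

**Proof.** By truncating and recentring each coordinate, write $\xi=\xi'+\xi''$, where the $\xi_i'$ are uniformly bounded and the $\xi_i''$ have variance at most $\delta$. Part (a) follows because $\mathrm E(a^{\mathrm T}\xi')^4\le C_\delta$ and $\mathrm E(a^{\mathrm T}\xi'')^2\le\delta$. Part (b) follows because

$$\operatorname{var}\|A\xi'\|^2\le C_\delta\|A\|^2\|A\|_F^2\to0,\qquad\mathrm E\|A\xi''\|^2\le\delta\|A\|_F^2 .$$

For (c), let $a_j$ be the rows of $A$. The expectation is at most $\delta+\sum_j\mathrm E(a_j^{\mathrm T}\xi)^21\{(a_j^{\mathrm T}\xi)^2>\delta\}$. The sum tends to zero by (a), since $\max_j\|a_j\|\to0$ and $\sum_j\|a_j\|^2=O(1)$. □

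The following is a variant of Wiener's approximation theorem. It needs no assumption on the zeros of the Fourier transform of $f$.

**Lemma A.2.** *Under (A1), for every $\delta>0$ there is a finite linear combination $q$ of translates of $f$ such that $|xf(x)-q(x)|\le\delta(1+x^2)$ for all $x$.*

**Proof.** The functions $f$ and $f_1(x)=xf(x)$ have integrable derivatives, so they are bounded and continuous. By the Hahn–Banach and Riesz theorems, applied after division by $1+x^2$, it suffices to show that a finite signed measure $\lambda$ annihilating all translates of $f$ also annihilates $f_1$.

Such a measure satisfies $\hat\lambda(-t)\hat f(t)=0$ for all $t$. On the open set where $\hat\lambda(-t)\ne0$, the function $\hat f$ vanishes, and hence so does its derivative. Thus $\hat\lambda(-t)\hat f_1(t)=0$ for all $t$. The continuous integrable function $z\mapsto\int f_1(x-z)\,\lambda(dx)$ is therefore zero. Take $z=0$. □
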